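# The Maximal Deviation of the Mack–Müller Estimator under Rough Designs and Pilot Bandwidths down to Order 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Mack–Müller estimator of the $p$-th derivative of a regression function uses a bandwidth $h$, and divides each response by a pilot estimate of the design density with bandwidth $b$. Diack (1999) gave a Gumbel limit for its maximal deviation when the design density is smooth and $b$ is much larger than $h$. We prove a Gumbel limit for the estimator, standardized by its mean and variance, for every sequence $b\to0$ with $nb$ bounded away from zero. We assume $h=n^{-\tau+o(1)}$ with $0<\tau<1$, a moment of order greater than $2/(1-\tau)$, a bounded regression function, and a design density and conditional variance bounded away from zero and infinity. For nonnegative pilot kernels, none of these functions need be continuous. Under Hölder continuity and polynomial bounds on $b$, we find necessary and sufficient conditions for the explicit normalizations that arise when $b/h\to\infty$ and when $b/h\to0$. For a smooth regression function and undersmoothed $h$, a fine histogram pilot gives asymptotically exact confidence bands with no continuity of the design density or the variance.

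*Key words and phrases*: maximal deviation, derivative estimation, pilot bandwidth, confidence bands, monotonicity, convexity.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a real pair $(X,Y)$, where $X$ has density $f$. Put
$$r(x)=\mathbb E(Y|X=x),\qquad \sigma^2(x)=\operatorname{Var}(Y|X=x),\qquad s=\sigma^2+r^2 .$$
Mack and Müller (1989) estimate $r^{(p)}$ by
$$\hat r_{n,p}(t)=\frac1{nh^{p+1}}\sum_{i=1}^nK^{(p)}\Big(\frac{t-X_i}{h}\Big)\frac{Y_i}{\hat f_n(X_i)},\tag{1}$$
where $\hat f_n$ is a pilot estimate of $f$ with its own bandwidth $b$. Following Bickel and Rosenblatt (1973) and Johnston (1982), Diack (1999, Theorem 1) gave a Gumbel limit for the maximal deviation of (1). His proof replaces $\hat f_n$ by $f$. When $r$ has $k$ derivatives, this requires $k-p$ derivatives of $f$ and $(h/b)\log^2n\to0$. The resulting band has width proportional to $s^{1/2}$ rather than $\sigma$.

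Later Gumbel limits for other smoothers include those of Claeskens and Van Keilegom (2003) and Liu and Wu (2010). The limits of this kind that we know assume a continuous design density. Gaussian approximations for local empirical processes are developed by Chernozhukov, Chetverikov and Kato (2014), Cattaneo and Yu (2024), and Cattaneo, Masini and Underwood (2026). The first of these papers allows a merely bounded density, and yields an approximating Gaussian supremum instead of a limit law. The terms of (1) are dependent through the pilot, so these approximations do not apply to it directly. Aronow and Lopatto (2026) dispense with design smoothness for $L^2$ confidence sets.

The influence of the pilot at a fixed point is studied by Jones, Davies and Park (1994), Müller (1997), and Linton and Jacho-Chávez (2010). Delyon and Portier (2016) show, for smooth $f$ and a fixed linear functional, that a small pilot bandwidth removes $r$ from the asymptotic variance. The linear term in our expansion is theirs.

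Here we keep the pilot in the statistic. Under the boundedness, kernel and moment assumptions of Section 2, we obtain the following.

- One limit theorem covers all pilot bandwidths $b\to0$ with $\inf nb>0$, including those for which $\hat f_n$ is inconsistent. When $nb\to\infty$ we compute its constants (Theorems 1 and 2).
- Under Hölder continuity and polynomial bounds on $b$, Diack's condition on $b/h$ is replaced by a necessary and sufficient one (Theorem 3).
- For smooth $r$ and undersmoothed $h$, we obtain explicit bands for $r^{(p)}$ with width governed by $\sigma$. With a histogram pilot, $f$ and $\sigma^2$ may be nowhere continuous. For $p\ge1$ these bands can be narrower than Diack's by a power of $n$ (Theorem 4).

Section 2 states the results, Section 3 applies them to tests, and Section 4 contains the proofs.

## 2 Uniform confidence bands

Fix compact intervals $J_0,J$ with $[0,1]\subset\operatorname{int}J_0$ and $J_0\subset\operatorname{int}J$. Write $H=K^{(p)}$ and $\lambda(g)=\int g^2$. Suprema are over $[0,1]$.

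**Assumption on the kernel $K$:**

(B1) $K$ vanishes outside $[-1,1]$, belongs to $C^{p+1}[-1,1]$, has integral one, and satisfies $K^{(j)}(\pm1)=0$ for $0\le j\le p$.

**Assumption on $f$, $\sigma^2$ and $r$:**

(B2) On $J$, the functions $f$ and $\sigma^2$ are bounded away from zero and infinity, and $r$ is bounded.

**Assumption on the bandwidths:**

(B3) $h=n^{-\tau+o(1)}$ with $0<\tau<1$, $b\to0$, and $\inf_n nb>0$.

**Assumption on the response:**

(B4) $\mathbb E|Y|^m<\infty$ for some $m>2/(1-\tau)$.

**Assumption on the pilot:**

(B5) $\hat f_n(x)=(nb)^{-1}\sum_jL_n(x,X_j)$, where the $L_n$ are measurable, uniformly bounded and zero for $|x-y|>b$, and $\int L_n(x,y)\,dy=\int L_n(y,x)\,dy=b$. The function $f_b=\mathbb E\hat f_n$ is bounded away from zero on $J_0$, uniformly for large $n$.

Under (B2), the last requirement is automatic if $L_n\ge0$ or if $f$ is continuous on $J$. A *convolution pilot* has $L_n(x,y)=L((x-y)/b)$ for a fixed $L$. Diack takes $L=K$. The *histogram pilot* has $L_n(x,y)=1\{\lfloor x/b\rfloor=\lfloor y/b\rfloor\}$.

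So that (1) has moments, we fix $\kappa\in(0,1]$ and read $1/\{n\hat f_n(X_i)\}$ as
$$w_i=b\Big/\max\Big\{\kappa,\sum_jL_n(X_i,X_j)\Big\}.$$
This changes nothing if $L_n\ge0$ and $L_n(x,x)\ge\kappa$. If $nb/\log n\to\infty$, then by Lemma 5 it leaves (1) unchanged on $[0,1]$ with probability tending to one.

The next assumption is used only to center at $r^{(p)}$.

(B6) For some integer $k>p$, we have $r\in C^k(J)$, $\int x^jK(x)\,dx=0$ for $0<j<k-p$, and $nh^{2k+1}\log n\to0$.

**Limit Theorems**

Let $u=\{2\log(1/h)\}^{1/2}$. We say that processes $T_n$ have the *Gumbel limit with centering $d_n$* if, for all real $x$ and both signs,
$$\mathbb P\{u(\sup|T_n|-d_n)\le x\}\to e^{-2e^{-x}},\qquad \mathbb P\{u(\sup(\pm T_n)-d_n)\le x\}\to e^{-e^{-x}}.$$
Define
$$v_n(t)=\operatorname{Var}\hat r_{n,p}(t),\qquad Z_n=\frac{\hat r_{n,p}-\mathbb E\hat r_{n,p}}{v_n^{1/2}},\qquad \ell_n(t)=h\{\mathbb EZ_n'(t)^2\}^{1/2},$$
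where the derivative is taken in mean square.

**Theorem 1.** *Suppose (B1)–(B5) hold. Then $\ell_n$ is bounded away from zero and infinity, uniformly for large $n$. For continuous functions $g_+,g_-$ on $[0,1]$,*
$$\mathbb P\Big\{-u-\frac{g_-}u\le Z_n\le u+\frac{g_+}u\text{ on }[0,1]\Big\}-\exp\Big\{-\frac1{2\pi}\int_0^1(e^{-g_+}+e^{-g_-})\,\ell_n\Big\}\to0.\tag{2}$$
*One of $g_\pm$ may be identically $+\infty$. In particular, $Z_n$ has the Gumbel limit with centering $u+u^{-1}\log\{(2\pi)^{-1}\int_0^1\ell_n\}$.*

For a convolution pilot and $0<\theta<\infty$, put $L_\theta=\theta^{-1}L(\cdot/\theta)$ and $\lambda_\theta(g)=\lambda(g-g*L_\theta)$. For every pilot put $\lambda_0=0$ and $\lambda_\infty=\lambda$.

**Theorem 2.** *Suppose (B1)–(B5) hold, $nb\to\infty$ and $b/h\to\theta\in[0,\infty]$. If $0<\theta<\infty$, suppose the pilot is a convolution pilot. Then, almost everywhere on $[0,1]$,*
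$$nh^{2p+1}v_n\to\frac{\sigma^2\lambda(H)+r^2\lambda_\theta(H)}f,\qquad \ell_n^2\to\frac{\sigma^2\lambda(H')+r^2\lambda_\theta(H')}{\sigma^2\lambda(H)+r^2\lambda_\theta(H)}.$$
*Hence, if $\theta=0$ or $\theta=\infty$, $Z_n$ has the Gumbel limit with centering*
$$d_{n,p}=u+u^{-1}\log\frac{\{\lambda(H')/\lambda(H)\}^{1/2}}{2\pi}.$$

This is the centering of Bickel and Rosenblatt. The formula printed by Diack has $\lambda(H')/\{2\lambda(H)\}$ in place of the square root and needs this correction. When $b$ and $h$ are comparable, the centering in general depends on $r/\sigma$.

For a positive function $\omega$, let
$$Z_n^\omega=\Big\{\frac{nh^{2p+1}f}{\omega\,\lambda(H)}\Big\}^{1/2}(\hat r_{n,p}-\mathbb E\hat r_{n,p}).$$

**Theorem 3.** *Suppose (B1)–(B5) hold with a convolution pilot, and $n^{\eta-1}\le b\le n^{-\eta}$ for some $\eta>0$. Let $f,r,\sigma^2$ be Hölder continuous on $J$, with $r\not\equiv0$ on $[0,1]$.*

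*(i) If $b/h\to\infty$, then $Z_n^s$ has the Gumbel limit with centering $d_{n,p}$ if and only if $\{\lambda_{b/h}(H)-\lambda(H)\}\log n\to0$.*

*(ii) If $b/h\to0$, then $Z_n^{\sigma^2}$ has that limit if and only if $\lambda_{b/h}(H)\log n\to0$.*

Part (i) concerns Diack's normalization. His smoothness conditions and his condition $nhb^{2(k-p)}\log n\to0$ allow the mean to be replaced by $r^{(p)}$, by (10) below. Since $\lambda_\theta(H)-\lambda(H)=O(1/\theta)$, the condition $(h/b)\log n\to0$ always suffices in (i).

Suppose further that $L$ is even and its Fourier transform satisfies $\int z^{2p}|\hat L(z)|\,dz<\infty$. Plancherel's formula and dominated convergence give, as $\theta\to\infty$,
$$\theta^{2p+1}\{\lambda_\theta(H)-\lambda(H)\}\to\frac1{2\pi}\int z^{2p}\{\hat L(z)^2-2\hat L(z)\}\,dz .$$
When this integral is nonzero, the exact condition in (i) is $(h/b)^{2p+1}\log n\to0$.

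To construct bands, define
$$\hat v_n(t)=h^{-2p-2}\sum_iH\Big(\frac{t-X_i}h\Big)^2w_i^2\,\{Y_i-\hat r_{n,0}(X_i)\}^2 .$$

**Theorem 4.** *Suppose (B1)–(B6) hold, together with one of the following.*

*(a) The pilot is the histogram, and $b=n^{-\beta}$ with $(1+\tau)/2<\beta<1$.*

*(b) The pilot is a convolution pilot with $L$ even, $f$ is Hölder of order $1/2$ on $J$, and $b=a_n(h/n)^{1/2}$, where $a_n=n^{o(1)}$ and $a_n^2/\log n\to\infty$.*

*Then $(\hat r_{n,p}-r^{(p)})/\hat v_n^{1/2}$ has the Gumbel limit with centering $d_{n,p}$, and $\sup\hat v_n=O_p(1/(nh^{2p+1}))$.*

*In (b), the condition $a_n^2/\log n\to\infty$ is also necessary if $p=0$, $\sigma^2$ is Hölder continuous, $r\not\equiv0$ on $[0,1]$ and $\lambda(L)\ne L(0)$.*

If $m>2+1/k$, we may take $h=(n\log^2n)^{-1/(2k+1)}$. The band then has width $n^{-(k-p)/(2k+1)}$ up to logarithmic factors. For unknown $f$, Diack's assumption (A7) requires $k>2p$ and gives a width larger than $n^{-(k-2p)/(2k-2p+1)}$. For $p=1$ and $k=3$, the two exponents are $2/7$ and $1/5$.

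The exponent $2/(1-\tau)$ in (B4) cannot be lowered. Take symmetric errors, independent of $X$, with Pareto tails of index $m'\in(2,2/(1-\tau))$. Reverse the sign of the largest error with $X_i\in[1/4,3/4]$. This preserves the law of $Z_n$, but changes its path by an amount of order $n^{1/m'}(nh)^{-1/2}$. So $\sup|Z_n|$ exceeds a positive power of $n$ with probability at least $1/2-o(1)$. Diack's assumptions (A9)–(A11) admit such errors, so a restriction of this kind must be added to his statement as well.

## 3 Application to nonparametric tests

In this section the assumptions of Theorem 4 are in force. Neither $f$ nor $\sigma^2$ is assumed known.

### 3.1 Hypotheses and test statistics

**Specification and significance.** Reject $r^{(p)}=r_0^{(p)}$ when
$$u\Big\{\sup\frac{|\hat r_{n,p}-r_0^{(p)}|}{\hat v_n^{1/2}}-d_{n,p}\Big\}>\log\frac{-2}{\log(1-\alpha)}.$$
The level tends to $\alpha$ by Theorem 4. This remains true if $r_0^{(p)}$ is replaced by a parametric fit with uniform error $O_p(n^{-1/2})$, because $h^{2p+1}\log n\to0$.

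**Monotonicity and convexity.** For $p=1$ or $p=2$, reject $r^{(p)}\ge0$ when
$$u\Big\{\sup\frac{-\hat r_{n,p}}{\hat v_n^{1/2}}-d_{n,p}\Big\}>\log\frac{-1}{\log(1-\alpha)}.$$
The asymptotic level is at most $\alpha$, and equals $\alpha$ when $r^{(p)}\equiv0$.

### 3.2 Asymptotic power

Suppose the hypothesis fails at some $t_0\in[0,1]$. By Theorem 4, the corresponding ratio at $t_0$ is at least $c(nh^{2p+1})^{1/2}-O_p(u)$ for some $c>0$. Both tests are therefore consistent against fixed alternatives when $nh^{2p+1}/\log n\to\infty$.

## 4 Proofs

We reduce $Z_n$ to a sum of independent processes. For large $nb$ we linearize in the observations. For small $nb$ we use spatial blocks of a Poisson sample. We then compute the extremes of the corresponding Gaussian process.

Throughout, $n$ is large and $\|\cdot\|_q$ is the norm of $L^q(\mathbb P)$, with $q\ge2$ arbitrary. The constants $c,C>0$ may depend on $q$, but not on $n$ or $t$. Besides the Efron–Stein, Slepian, Borell and Dudley inequalities, we use three known facts.

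(F1) For independent centered $\zeta_j$ with $|\zeta_j|\le B$, Bernstein's inequality gives
$$\Big\|\sum\zeta_j\Big\|_q\le C\Big\{\Big(\sum\mathbb E\zeta_j^2\Big)^{1/2}+B\Big\}.$$

(F2) (Boucheron et al. 2005, Theorem 2.) Let $R$ be a function of independent variables, and obtain $R^{(j)}$ by replacing the $j$-th with an independent copy. Then
$$\|R-\mathbb ER\|_q\le C\Big\|\Big\{\sum_j(R-R^{(j)})^2\Big\}^{1/2}\Big\|_q .$$

(F3) (Chernozhukov, Chetverikov and Kato 2017, Proposition 2.1 and the Gaussian comparison in Remark 4.1.) Let $\xi_1,\dots,\xi_N$ be independent centered vectors in $\mathbb R^d$ with coordinates bounded by $B$. Let $V$ be centered Gaussian with unit variances. Suppose the covariance matrices of $\sum\xi_j$ and $V$ differ entrywise by at most $\Delta\le1/2$. Then their probabilities of any rectangle differ by at most
$$C\{B^2\log^7(dN)\}^{1/6}+C(\Delta\log^2d)^{1/3}.$$
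If $\sum\xi_j$ is replaced by a centered Gaussian vector, the second term alone is a bound.

We also use $\|\max_{j\le N}|V_j|\|_q\le N^{1/q'}\max_j\|V_j\|_{q'}$ for $q'\ge q$. Thus, when a bound holds for all $q$, a maximum over polynomially many variables costs a factor $n^\eta$, with $\eta>0$ arbitrarily small.

### 4.1 Proof of Theorem 1

The proof applies equally to any compact interval in the interior of $J_0$. Put
$$\varepsilon_i=Y_i-r(X_i),\qquad \nu(\psi)=\sum_i\psi(X_i)Y_iw_i,\qquad \psi_t=H\big((t-\cdot)/h\big),$$
so that $\hat r_{n,p}(t)=h^{-p-1}\nu(\psi_t)$. Let $I_t=[t-h,t+h]$ and
$$\chi_t=1_{I_t}+\min(1,h/b)\,1_{[t-h-b,\,t+h+b]},\qquad \rho_n=\{n\min(h,b)\}^{-1/2}.$$
Note that $\chi_t\le2$, $\int\chi_t\le6h$ and $\rho_n\le C$.

- **The weights**

**Lemma 5.** *Condition on $X_i=x\in J_0$, and possibly on one other point $X_j$. Let $S=\sum_lL_n(X_i,X_l)$, with or without the term $l=j$. Put $\bar S=\max(\kappa,S)$ and $W=nb/\bar S$. Then*
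$$\mathbb P(S<\kappa)\le Ce^{-cnb},\qquad c\le\|W\|_q\le C,$$
$$\|W-1/f_b(x)\|_q\le C(nb)^{-1/2},\qquad|\mathbb EW-1/f_b(x)|\le C/(nb).$$

*Proof.* Let $\mu=nbf_b(x)\asymp nb$. Apart from at most two bounded terms, $S$ is a sum of independent bounded variables with mean $bf_b(x)$ and second moment $O(b)$. Hence $|\mathbb ES-\mu|\le C$ and $\|S-\mu\|_q\le C(nb)^{1/2}$. Bernstein's inequality gives
$$\mathbb P\{S<\max(\kappa,\mu/2)\}\le Ce^{-cnb},$$
a bound that is trivial for bounded $nb$.

It follows that $\mathbb EW^q\le C+C(nb)^qe^{-cnb}\le C$ and $\|\bar S-S\|_q\le Ce^{-cnb}$. Jensen's inequality gives $\mathbb EW\ge nb/\mathbb E\bar S\ge c$. The last two claims follow from Hölder's inequality and
$$W-\frac1{f_b(x)}=-W\,\frac{\bar S-\mu}{\mu}=\frac{nb}{\mu^2}\Big\{-(\bar S-\mu)+\frac{(\bar S-\mu)^2W}{nb}\Big\}.\qquad■\tag{3}$$

- **Variance and linearization**

For bounded $\psi$ supported in $J_0$, define
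$$P\psi(y)=\frac1b\int L_n(x,y)\psi(x)\,dx,\qquad A\psi=\frac{\psi r}{f_b}-P\Big(\frac{\psi rf}{f_b^2}\Big),$$
$$F=\sum_i(\psi r)(X_i)w_i,\qquad R(\psi)=F-\frac1n\sum_iA\psi(X_i).$$

**Lemma 6.** *We have*
$$c\lambda(\psi)\le n\operatorname{Var}\nu(\psi)\le C\lambda(\psi).\tag{4}$$
*If $|\psi|\le C1_{I_t}$, then $|A\psi|\le C\chi_t$ and, for every $\eta>0$,*
$$\frac nh\operatorname{Var}\nu(\psi)=\frac1h\int\frac{\psi^2\sigma^2f}{f_b^2}+\frac1h\int(A\psi)^2f+O(\rho_n+h),\tag{5}$$
$$(n/h)^{1/2}\|R(\psi)-\mathbb ER(\psi)\|_q=O(n^\eta\rho_n).\tag{6}$$

*Proof.* The variables $F$ and $\nu(\psi)-F$ are uncorrelated, and
$$n\operatorname{Var}\{\nu(\psi)-F\}=\int\psi^2\sigma^2f\;\mathbb E\{(nw_1)^2|X_1=x\}\,dx .$$
By Lemma 5 this is of exact order $\lambda(\psi)$, and it gives the first term of (5).

Let a superscript $-j$ denote deletion of the $j$-th observation. Write $\bar S_i=b/w_i$, and condition on $X_j=y$. Then
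$$F-F^{-j}=(\psi r)(y)w_j-\frac1b\sum_{i\ne j}(\psi r)(X_i)\,w_iw_i^{-j}(\bar S_i-\bar S_i^{-j}),\tag{7}$$
with $|\bar S_i-\bar S_i^{-j}|\le C1\{|X_i-y|\le b\}$.

Let $N_y$ count the $i\ne j$ with $|X_i-y|\le b$. Its $L^q$ norms are $O(nb)$, also given one more point $X_i$. By Cauchy–Schwarz, the square of the second term of (7) is at most
$$Cb^{-2}N_y\sum_{i\ne j}\psi(X_i)^2(w_iw_i^{-j})^2\,1\{|X_i-y|\le b\}.$$
Conditioning each summand on $X_i$ and using Lemma 5, we obtain
$$\mathbb E\{(F-F^{-j})^2|X_j=y\}\le Cn^{-2}\Big\{\psi(y)^2+\frac1b\int_{y-b}^{y+b}\psi^2\Big\}.$$
The Efron–Stein inequality now gives $n\operatorname{Var}F\le C\lambda(\psi)$. This proves (4).

Suppose next that $|\psi|\le C1_{I_t}$. The bound on $A\psi$ follows from its definition. Put $R_j=F-F^{-j}-n^{-1}A\psi(X_j)$, so that $R(\psi)-R_j$ does not depend on $X_j$. We claim that, given $X_j=y$,
$$\|R_j\|_q\le Cn^{-1}\rho_n\chi_t(y).\tag{8}$$
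We make three replacements in (7).

First, replacing $w_j$ by $1/\{nf_b(y)\}$ costs $Cn^{-1}(nb)^{-1/2}1_{I_t}(y)$ in $L^q$.

Second, $\bar S_i-\bar S_i^{-j}=L_n(X_i,y)$ unless one of the two sums is below $\kappa$. By Lemma 5, the variable
$$V_i=n^2w_iw_i^{-j}(\bar S_i-\bar S_i^{-j})-L_n(X_i,y)/f_b(X_i)^2$$
therefore has all its $L^q$ norms, given $X_i$, bounded by $C(nb)^{-1/2}$. Only the indices with $X_i\in I_t\cap[y-b,y+b]$ contribute. Their number $N$ has $L^q$ norms $O(n\min(h,b))$, also given $X_i$. Summing over these indices, we have $(\sum|V_i|)^q\le N^{q-1}\sum|V_i|^q$. Conditioning each summand on $X_i$ gives
$$\Big\|\sum|V_i|\Big\|_q\le Cn\min(h,b)(nb)^{-1/2}.$$
So dropping the $V_i$ costs $Cn^{-1}\min(1,h/b)(nb)^{-1/2}$.

Third, the remaining sum is $(n^2b)^{-1}\sum_{i\ne j}(\psi r/f_b^2)(X_i)L_n(X_i,y)$. By (F1), replacing it by $n^{-1}P(\psi rf/f_b^2)(y)$ costs
$$C(n^2b)^{-1}\{n\min(h,b)\}^{1/2}=Cn^{-1}\min(1,h/b)\rho_n .$$
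The last two errors vanish if $|y-t|>h+b$. This proves (8).

By (8) and Efron–Stein, $n\operatorname{Var}R(\psi)\le Ch\rho_n^2$. Since $\mathbb EA\psi(X)=O(h)$, (5) follows.

Finally, with $0/0=0$,
$$\sum_jR_j^2\le\max_j\{R_j/\chi_t(X_j)\}^2\sum_j\chi_t(X_j)^2 .$$
The last sum has $L^q$ norms $O(nh)$. Hence (8) gives $\|(\sum R_j^2)^{1/2}\|_q=O(n^\eta\rho_n(h/n)^{1/2})$. The same bound holds for the variables $R_j'$ obtained from $R_j$ by replacing $X_j$ with its independent copy. Since $R-R^{(j)}=R_j-R_j'$, (F2) gives (6). ■

- **Reduction to independent summands**

Let $U(t)=(n/h)^{1/2}\{\nu(\psi_t)-\mathbb E\nu(\psi_t)\}$, and let $\mathcal T$ be the grid of mesh $n^{-4}$ in $[0,1]$.

**Lemma 7.** *On an enlarged probability space, $U=\sum_{j\le N}\xi_j+\Delta_n$, where $N\le Cn$, the $\xi_j$ are independent centered processes, and*
$$|\xi_j(t)|\le Cn^{-c},\qquad\|\Delta_n(t)\|_2\le Cn^{-c},\qquad\max_{\mathcal T}|\Delta_n|=O_p(n^{-c}).$$
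*Moreover, $|\mathbb EU(t)U(t')|\le C\log^{-3}n$ whenever $|t-t'|\ge h\log^3n$.*

*Proof.* Put
$$M=n^{1/m},\qquad\gamma_n=M(nh)^{-1/2},\qquad\delta=\tfrac1{20}\min\Big\{\tau,\frac{1-\tau}2-\frac1m\Big\}.$$
Then $\gamma_n\le n^{-19\delta}$ and $h^{1/2}\le n^{-9\delta}$. Call a process *negligible* if all its $L^q$ norms are $O(n^{-\delta/4})$ uniformly in $t$. A negligible process, and also its centered version, satisfies both bounds required of $\Delta_n$.

*Truncation.* Let $\varepsilon_i'$ be $\varepsilon_i1\{|\varepsilon_i|\le M\}$ minus its conditional mean given $X_i$. Define $\nu'$ as $\nu$, with responses $r(X_i)+\varepsilon_i'$. Then $\mathbb E\nu'=\mathbb E\nu$. By Lemma 5 and (B4),
$$\frac nh\,\mathbb E\{(\nu-\nu')(\psi_t)\}^2\le\frac Ch\,\mathbb E\,\varepsilon_1^21\{|\varepsilon_1|>M\}\le C\gamma_n^2 .$$
With probability tending to one, $\max|\varepsilon_i|\le M$. On that event,
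$$\sup_t|(\nu-\nu')(\psi_t)|\le C\sum_{X_i\in J_0}w_i\,\mathbb E\big(|\varepsilon_i|1\{|\varepsilon_i|>M\}\,\big|X_i\big).$$
The right side has mean $O(M/n)$. After multiplication by $(n/h)^{1/2}$ it is $O_p(\gamma_n)$. So we may work with $\nu'$.

*Case 1: $nb\ge n^\delta$.* Take
$$\xi_i(t)=(nh)^{-1/2}\{\psi_t(X_i)\varepsilon_i'/f_b(X_i)+A\psi_t(X_i)-\mathbb EA\psi_t(X)\},$$
which is bounded by $C\gamma_n$. One part of the remainder is negligible by (6). The other is
$$(nh)^{-1/2}\sum_i\psi_t(X_i)\varepsilon_i'\{nw_i-1/f_b(X_i)\}.$$
Given the design, (F1) bounds its $L^q$ norm by
$$C(nh)^{-1/2}\big(\#\{i:X_i\in I_t\}^{1/2}+M\big)\max_{X_i\in J_0}|nw_i-1/f_b(X_i)|.$$
It is therefore negligible by Lemma 5.

For $|t-t'|\ge h\log^3n$, the covariance of $\sum\xi_i$ is at most $Ch^{-1}\int\chi_t\chi_{t'}+Ch$ in absolute value. The integral vanishes unless $2b\ge h\log^3n-2h$, and then it is $O(h^2/b)$. This gives the covariance bound.

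*Case 2: $nb<n^\delta$.* Here $b\le h$. Extend the sample to an infinite sequence, and let $\Pi$ be an independent Poisson variable with mean $n$. Define $\nu^*$ as $\nu'$, using the first $\Pi$ observations both in the sum and in the weights.

Call the indices in $(\min(n,\Pi),\max(n,\Pi)]$ extra. Let $Q$ be the number of terms that differ between $\nu^*(\psi_t)$ and $\nu'(\psi_t)$. The design point of each such term lies within $b$ of an extra point in $[t-h-b,t+h+b]$. The number of these extra points has $L^q$ norms $O(1+hn^{1/2})$. The largest number of points in a subinterval of $J$ of length $2b$ has $L^q$ norms $O(n^{2\delta})$. Thus $\|Q\|_q\le Cn^{2\delta}(1+hn^{1/2})$.

All weights are at most $b/\kappa$. Applying (F1) given $\Pi$ and the design, we get
$$(n/h)^{1/2}\|(\nu^*-\nu')(\psi_t)\|_q\le C(n/h)^{1/2}b(\|Q\|_q+M)\le Cn^{3\delta}(\gamma_n+h^{1/2}).$$
This is negligible.

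Partition the line into alternating long intervals of length $n^{6\delta-1}$ and short intervals of length $3b$. For each such interval $B$ meeting $[-h,1+h]$, let $N_B$ be its Poisson count, and put
$$\zeta_B(t)=(n/h)^{1/2}\nu^*(\psi_t1_B)\,1\{N_B\le n^{7\delta}\}.$$
Since $\mathbb EN_B\le Cn^{6\delta}$, inserting the indicators changes the total by less than any power of $1/n$ in every $L^q$. Also $|\zeta_B|\le Cn^{8\delta}\gamma_n\le Cn^{-\delta}$.

The process $\zeta_B$ depends only on the marked Poisson points within $b$ of $B$. So the long intervals give independent processes, and so do the short ones.

For a short interval,
$$\mathbb E\zeta_B(t)^2\le C(n/h)b^2\,\mathbb EN_B^2\le C(n/h)b^2(nb)^2 .$$
At most $Chn^{1-6\delta}$ short intervals meet $I_t$. Their total variance is thus at most $C(nb)^4n^{-6\delta}\le Cn^{-2\delta}$, and their centered sum is negligible by (F1).

Take the $\xi_j$ to be the centered $\zeta_B$ of the long intervals. Their sum has covariance zero for $|t-t'|>3h$. ■

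- **The Gaussian process**

The comparison with a cosine process below is classical; see Leadbetter, Lindgren and Rootzén (1983). For related nonstationary results, see Konakov, Panov and Piterbarg (2020).

**Lemma 8.** *The function $\ell_n$ is bounded away from zero and infinity, and (2) holds for a continuous centered Gaussian process with the covariance of $Z_n$.*

*Proof.* Use the time $z=t/h$. Denote the Gaussian process by $G(z)$ and its correlation by $\varrho(z,z')$. Regard $\Gamma(z)=Z_n(hz)$ as a curve on the unit sphere of $L^2(\mathbb P)$.

*Geometry.* By (4), the linear map
$$\mathcal Ug=(n/h)^{1/2}\{\nu(g(\cdot/h))-\mathbb E\nu(g(\cdot/h))\}$$
satisfies $\|\mathcal Ug\|_2^2\asymp\lambda(g)$. Put $H_z=H(z-\cdot)$ and $H_z'=H'(z-\cdot)$. By (B1), $z\mapsto H_z$ has the uniformly continuous derivative $H_z'$ in $L^2(\mathbb R)$. Since $\Gamma(z)=\mathcal UH_z/\|\mathcal UH_z\|_2$, the derivative $\Gamma'$ is bounded and equicontinuous, uniformly in $z$ and $n$.

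Because $\int HH'=0$,
$$\ell_n(hz)=\|\Gamma'(z)\|_2=\min_x\frac{\|\mathcal U(H_z'-xH_z)\|_2}{\|\mathcal UH_z\|_2}\ge c .$$
In the same way, $1-\varrho(z,z')^2\ge c\min_x\lambda(H_z-xH_{z'})$. This minimum is continuous in $z-z'$ and constant for $|z-z'|\ge2$. It is positive for $z\ne z'$, since $H$ has compact support and is not zero. Hence $|\varrho|$ is bounded away from one on $\{|z-z'|\ge a\}$, for each $a>0$, uniformly in $n$.

*Short intervals.* Write $\Lambda(I)=\int_I\|\Gamma'\|_2$. Fix $\eta\in(0,1)$, and take $a\in(0,\eta)$ sufficiently small, independently of $n$. For $0\le z'-z\le a$, equicontinuity gives
$$(1-\eta)\Lambda([z,z'])\le\|\Gamma(z')-\Gamma(z)\|_2\le\arccos\varrho(z,z')\le\Lambda([z,z'])\le1 .$$

Let $N_1,N_2$ be independent standard normal variables, with tail function $\bar\Phi$. By polar coordinates, the maximum of $N_1\cos x+N_2\sin x$ over an interval of length $l\le\pi$ exceeds $y>0$ with probability $le^{-y^2/2}/(2\pi)+\bar\Phi(y)$. Slepian's inequality therefore gives, for $|I|\le a$,
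$$(1-\eta)\frac{\Lambda(I)}{2\pi}e^{-y^2/2}\le\mathbb P\big(\sup_IG>y\big)\le\frac{\Lambda(I)}{2\pi}e^{-y^2/2}+\bar\Phi(y).\tag{9}$$

*Blocks.* In $[0,1/h]$ place stretches of length $\log^4n$, separated by gaps of length $\log^3n$. In each stretch place cells of length $a$, separated by gaps of length $a^2$. The complement of the cells is covered by $O(1/(ah))$ intervals of length at most $a$, with total length at most $(a+o(1))/h$. Since $e^{-u^2/2}=h$, (9) shows that $G$ exceeds one of the boundaries there with probability at most $Ca+o(1)$.

Let $\tilde G$ have the law of $G$ on each stretch, with different stretches independent. For a cell $I$ and a sign, let $E_{I,\pm}$ be the event that $\pm\tilde G(z)>u+g_\pm(hz)/u$ for some $z\in I$. By (9) and the uniform continuity of $g_\pm$,
$$\sum_{I,\pm}\mathbb P(E_{I,\pm})=\frac1{2\pi}\int_0^1(e^{-g_+}+e^{-g_-})\ell_n+O(\eta)+o(1).$$

Suppose two distinct events in one stretch both occur. Then a field $\pm\tilde G(z)\pm\tilde G(z')$ on $I\times I'$ exceeds $2u-C$. Its variance is at most $4-c_a$ for some $c_a>0$. For $I\ne I'$ this follows from the bound on $|\varrho|$. For $I=I'$ the signs are opposite, and the variance is at most one.

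The expected supremum of this field is bounded, by Dudley's inequality. Borell's inequality then bounds the joint probability by $h^{1+c_a'}$, with $c_a'>0$. There are $O(h^{-1}\log^4n)$ such pairs in all, so their total probability tends to zero.

Each stretch has exceedance probability $O(h\log^4n)$. Bonferroni's inequalities within stretches, and independence between them, show that no $E_{I,\pm}$ occurs with probability
$$\exp\Big\{-\sum\mathbb P(E_{I,\pm})\Big\}+o(1).$$

It remains to pass from $\tilde G$ to $G$. By Lemma 7 their covariances differ by $O(\log^{-3}n)$. By (F3), their probabilities of rectangles on the grid $\mathcal T/h$, restricted to the cells, differ by $o(1)$. By Dudley's inequality, both processes oscillate by $o_p(1/u)$ over one grid step within a cell, uniformly. Errors of size $o_p(1/u)$ are absorbed by replacing $g_\pm$ with $g_\pm+\eta$ and $g_\pm-\eta$. Letting $n\to\infty$ and then $\eta\to0$ finishes the proof. ■

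- **Conclusion**

We have $Z_n(t)=U(t)/\|U(t)\|_2$. By (4), the denominator is bounded below and has Lipschitz constant $O(1/h)$. By Lemma 5, $\sum_{X_i\in J_0}|Y_i|w_i$ has bounded mean. So $Z_n$ has Lipschitz constant $O_p(n^{1/2}h^{-3/2})=O_p(n^2)$, and it suffices to consider $t\in\mathcal T$.

On $\mathcal T$, Lemma 7 writes $Z_n$ as a sum of independent vectors with coordinates $O(n^{-c})$, up to an error $O_p(n^{-c})$. The covariance of this sum is within $O(n^{-c})$ of that of $Z_n$. Now (F3) and Lemma 8 give (2), with the errors absorbed as above.

For the last assertion, take constant $g_\pm$ along subsequences on which $\int\ell_n$ converges. ■

### 4.2 Proof of Theorem 2

Let $t$ be a Lebesgue point of $f$, $r$ and $\sigma^2$. Let $g$ be a linear combination of $H$ and $H'$, and put $\psi=g((t-\cdot)/h)$. By (B5) and Fubini's theorem,
$$\int_{I_t}|f_b-f(t)|\le C\min(1,h/b)\int_{t-h-b}^{t+h+b}|f-f(t)|\le C\int\chi_t|f-f(t)|=o(h).$$
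Thus the first term of (5) tends to $\sigma^2(t)\lambda(g)/f(t)$.

The operators $P$ are uniformly bounded on $L^2(\mathbb R)$, by Young's inequality. Therefore
$$\lambda\Big(A\psi-\frac{r(t)}{f(t)}(\psi-P\psi)\Big)=o(h).$$
Also $(\psi-P\psi)^2\le C\chi_t$. Hence the second term of (5) is
$$\frac{r(t)^2}{f(t)}\,h^{-1}\lambda(\psi-P\psi)+o(1).$$

We check that $h^{-1}\lambda(\psi-P\psi)\to\lambda_\theta(g)$.

- If $\theta=\infty$, this follows from $\lambda(P\psi)\le Ch^2/b$.
- If $\theta=0$, Minkowski's inequality bounds the quantity by $C\sup_{|x|\le b/h}\lambda(g-g(\cdot+x))$, which tends to zero.
- For a convolution pilot the quantity equals $\lambda_{b/h}(g)$, which is continuous in $b/h$.

So $(n/h)\operatorname{Var}\nu(\psi)$ tends to $\{\sigma^2(t)\lambda(g)+r^2(t)\lambda_\theta(g)\}/f(t)$. For this quadratic form $H$ and $H'$ are orthogonal, because a compactly supported Lipschitz function is orthogonal to its derivative. Polarization and the formula for $\ell_n$ in the proof of Lemma 8 give both limits. The last assertion follows from bounded convergence and Theorem 1. ■

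### 4.3 Proof of Theorem 3

On the support of $\chi_t$, the functions $f,f_b,r,\sigma^2$ are within $O(n^{-c})$ of $f(t),f(t),r(t),\sigma^2(t)$. Also $\rho_n=O(n^{-c})$. So (5) gives, uniformly on $[0,1]$,
$$nh^{2p+1}v_nf=\sigma^2\lambda(H)+r^2\lambda_{b/h}(H)+O(n^{-c}).$$
The right side is $\omega\lambda(H)+r^2D_n+O(n^{-c})$. Here $\omega=s$ and $D_n=\lambda_{b/h}(H)-\lambda(H)$ in (i), while $\omega=\sigma^2$ and $D_n=\lambda_{b/h}(H)$ in (ii). Therefore
$$Z_n^\omega=Z_n\Big\{1+\frac{r^2D_n}{\omega\lambda(H)}+O(n^{-c})\Big\}^{1/2}.$$

Pass to a subsequence on which $D_n\log(1/h)\to D\in[-\infty,\infty]$. If $D$ is finite, Theorems 1 and 2 give
$$\mathbb P\{u(\sup|Z_n^\omega|-d_{n,p})\le x\}\to\exp\Big[-2e^{-x}\int_0^1\exp\Big\{\frac{Dr^2}{\omega\lambda(H)}\Big\}\Big].$$
The one-sided limits are the same without the factor 2. Since $r\not\equiv0$, these are the required limits exactly when $D=0$.

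If $D=+\infty$, the upper limit of the probability is at most its limit for $D=1$. If $D=-\infty$, the lower limit is at least its limit for $D=-1$. In both cases the Gumbel limit fails. ■

### 4.4 Proof of Theorem 4

In both cases $nb\ge n^c$ and $b/h\le n^{-c}$. By Theorem 2, $Z_n$ has the Gumbel limit with centering $d_{n,p}$. It suffices to show that the standardized bias is $o(1/u)$ and that $\hat v_n/v_n=1+O_p(n^{-c})$, uniformly in $t$.

- **The bias**

Put $\phi=\psi_tr$, which has Lipschitz constant $O(1/h)$. Put
$$e_n(x)=\mathbb E(nw_1|X_1=x)-1/f_b(x).$$
Integration by parts and (B6) give $h^{-p-1}\int\phi=r^{(p)}(t)+O(h^{k-p})$. Hence, for any pilot,
$$(nh^{2p+1})^{1/2}\{\mathbb E\hat r_{n,p}(t)-r^{(p)}(t)\}=\Big(\frac nh\Big)^{1/2}\Big\{\int\phi\Big(\frac f{f_b}-1\Big)+\int\phi fe_n\Big\}+o(1/u),\tag{10}$$
and $e_n=O(1/(nb))$ by Lemma 5.

In case (a), $f/f_b-1$ has integral zero on each bin, and $\phi$ varies by $O(b/h)$ there. So the first integral is $O(b)$. The binomial formula gives $e_n=-(1-bf_b)^n/f_b$, which is $O(e^{-cnb})$. Since $b(n/h)^{1/2}=O(n^{-c})$, (10) is $o(1/u)$.

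In case (b), put $\phi_1=\phi/f_b$. Since $L$ is even, the first integral equals
$$\int\phi_1(f-f_b)=\frac1{2b}\iint L\Big(\frac{x-y}b\Big)\{\phi_1(x)-\phi_1(y)\}\{f(x)-f(y)\}\,dx\,dy .$$
This is $O(h(b/h+b^{1/2})b^{1/2})$. Its contribution to (10) is $O(a_n(b^{1/2}+h))=O(n^{-c})$. The second integral contributes $O(1/a_n)=o(1/u)$.

- **The variance estimate**

In case (a), $f_b(y)A\psi_t(y)$ is $\phi(y)$ minus the $f$-weighted average of $\phi$ over the bin of $y$. It is therefore $O(b/h)$. In case (b), $A\psi_t=O(b/h+b^{1/2})$. So (5) gives
$$nh^{2p+1}v_n(t)=V_n(t)+O(n^{-c}),\qquad V_n(t)=h^{-1}\int\psi_t^2\sigma^2f/f_b^2\asymp1 .$$

With $M$ and $\gamma_n$ as in Lemma 7, consider
$$(nh)^{-1}\sum_i\psi_t(X_i)^2\,\varepsilon_i^21\{|\varepsilon_i|\le M\}/f_b(X_i)^2 .$$
Its terms and its variance are $O(\gamma_n^2)$, and its mean is $V_n(t)+O(\gamma_n^2)$. Its Lipschitz constant is $O(n^2)$. By (F1) on $\mathcal T$, it equals $V_n(t)+O_p(n^{-c})$ uniformly. The same argument gives $\sup_t(nh)^{-1}\sum\psi_t(X_i)^2=O_p(1)$.

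The indicators all equal one with probability tending to one. By Lemma 5, $\max_{X_i\in J_0}|nw_i-1/f_b(X_i)|=O_p(n^{-c})$. Theorem 1 for $p=0$, the bounds above on the two bias integrals, and the Lipschitz continuity of $r$ give $\hat r_{n,0}-r=O_p(n^{-c})$ uniformly on a neighborhood of $[0,1]$. Minkowski's inequality now yields $nh^{2p+1}\hat v_n=V_n+O_p(n^{-c})$ uniformly, as required.

- **Necessity in (b)**

The condition $a_n^2/\log n\to\infty$ was used only for the second integral in (10). In (3) we have $\mathbb E\bar S-\mu\to L(0)$ and $\mathbb E\{(\bar S-\mu)^2W\}/(nb)\to\lambda(L)$, uniformly in $x$. Thus
$$e_n=\frac{\lambda(L)-L(0)+o(1)}{nbf^2}.$$
For $p=0$ it follows that, uniformly on $[0,1]$,
$$u\,\frac{\mathbb E\hat r_{n,0}-r}{v_n^{1/2}}=\frac u{a_n}\{\beta_0+o(1)\}+o(1),\qquad\beta_0=\frac{\{\lambda(L)-L(0)\}\,r}{\sigma\{f\lambda(K)\}^{1/2}}\not\equiv0 .$$

Suppose $u/a_n\to D>0$ along a subsequence. If $D$ is finite, Theorem 1 gives the two-sided limit
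$$\exp\Big\{-2e^{-x}\int_0^1\cosh(D\beta_0)\Big\}<e^{-2e^{-x}}.$$
If $D=\infty$, apply Theorem 1 on a subinterval where $\beta_0$ is bounded away from zero. The two-sided probability then tends to zero. In either case the Gumbel limit fails. ■
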